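\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\begin{document}

\title{A Short Proof of the Limit Theorem for Causal Direction Detection Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Causal Direction Detection Rate (CDDR) diagnostic records how often a causal discovery method returns each outcome on $S$ subsamples of size $n$, drawn with replacement from $N$ observations. The main theorem of Prakash, Xia and Erosheva asserts that these rates are consistent and asymptotically normal. We give a one-page proof of both properties whose only nontrivial input is the central limit theorem for i.i.d.\ variables. A coupling writes the estimated rate, up to a small error, as a sum of two independent sample means. Consistency follows with none of the original growth conditions. The normal limit is false with the scaling printed in the original statement, so we prove it with the correct scaling, throughout the original range of $S$ and $N$. We also show that the binomial scaling behind the diagnostic's confidence intervals is valid exactly when $\zeta S/N\to0$, where $\zeta$ measures the influence of one observation.
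\end{abstract}

\section{Introduction}

A causal direction inferred from observational data is more convincing when it can be recovered from many different samples. Prakash, Xia and Erosheva \cite{prakash2024} turned this principle into the Causal Direction Detection Rate (CDDR) diagnostic, which reruns a causal discovery method on random subsamples and plots the frequency of each outcome. The error bars on that plot rest on their Theorem 1, a statement of consistency and asymptotic normality. We first review the two existing routes to a result of this kind.

The first route, taken in \cite{prakash2024}, estimates recursively the probability that subsamples overlap. It then invokes a central limit theorem (CLT) for symmetric exchangeable arrays \cite{soloveychik}. This argument has a gap. The proof of the cited CLT uses invariance under changes of sign, whereas \cite{prakash2024} verifies invariance under permutations only. In fact, overlap between subsamples can change the limiting variance under the stated hypotheses.

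The second route treats the rate as an incomplete $U$- or $V$-statistic, a notion going back to Blom \cite{blom}. Janson \cite{janson} found the limit laws of incomplete $U$-statistics, and later work covers growing subsample sizes, high dimensions and rates of convergence \cite{mentch,peng,chen,leung}. The usual argument, reviewed in \cite[Section 2]{leung}, splits the estimator into a complete $U$-statistic and a resampling error. Hoeffding's CLT \cite{hoeffding} handles the first part. The second needs a conditional CLT for a data-dependent triangular array, together with convergence of its random variance. The two dependent parts must then be shown to be independent in the limit. Drawing with replacement adds one more step: Zhou, Mentch and Hooker \cite{zhou} reduce $V$-statistics to $U$-statistics, through either a Stirling-number expansion or a composite kernel. Their theorems, stated for symmetric nondegenerate kernels, are the closest to ours. The form of the variance below is known from these works and is not new.

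In this paper, we give a shorter proof. We generate each outcome by comparing a uniform variable with the detection rate of the observed dataset, and we compare the \emph{same} uniform variable with the population rate. The second comparison seldom disagrees with the first, and it does not involve the data at all. This removes the conditional CLT, the triangular array and the asymptotic independence argument. A single count of repeated indices then replaces the reduction to $U$-statistics and also controls the bias. The kernel need not be symmetric or nondegenerate, and the method may be randomized.

The ingredients are classical, and our contribution is the way they are combined. The linear approximation is Hoeffding's projection \cite{hoeffding}, and the count of repeated indices is in the style of von Mises \cite{vonmises}; see also \cite[Chapter 6]{serfling}. Representing a binomial mixture by thresholded uniforms is standard (e.g., \cite{kella}). Coupling a resampled sum with a population sum is the idea behind Bickel and Freedman's treatment of the bootstrap mean \cite{bickel}.

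Section \ref{sec:methods} states the theorem and compares it with the original statement. Section \ref{sec:example} gives an example in which the variance correction is needed, and Section \ref{sec:discussion} discusses related work and scope. Complete proofs are in the appendix.

\section{Methods}\label{sec:methods}

Section \ref{subsec:theorem} sets up the estimator and gives the limit theorem. Section \ref{subsec:compare} shows that our departures from the statement in \cite{prakash2024} cannot be avoided.

\subsection{Limit Theorem for Causal Direction Detection Rates}\label{subsec:theorem}

Let $D=(D_1,\dots,D_N)$ be i.i.d.\ observations $D_i=(X_i,Y_i)$ from a fixed distribution. Fix a subsample size $n$, a causal discovery method, and any one of its outcomes, such as $X\to Y$. For $I=(i_1,\dots,i_n)\in\{1,\dots,N\}^n$, write $D_I=(D_{i_1},\dots,D_{i_n})$. The procedure of \cite{prakash2024} is as follows.
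\begin{enumerate}
\item Draw $I_1,\dots,I_S$ uniformly from $\{1,\dots,N\}^n$, independently of each other and of $D$.
\item Run the method on each $D_{I_s}$. Set $W_{n,s}=1$ if it returns the chosen outcome, and $W_{n,s}=0$ otherwise.
\item Report $\hat p_n=S^{-1}\sum_{s=1}^S W_{n,s}$.
\end{enumerate}
Each run may use its own independent randomness, for instance to compute bootstrap $p$-values. Let the measurable function $h(x_1,\dots,x_n)\in[0,1]$ be the probability of the chosen outcome on input $(x_1,\dots,x_n)$. The detection rates of the dataset and of the population are
\[
V=\frac1{N^n}\sum_I h(D_I),\qquad p_n=E[h(D_1,\dots,D_n)].
\]
By construction, given $D$ the $W_{n,s}$ are i.i.d.\ Bernoulli$(V)$. We measure the influence of one observation by
\[
g_j(x)=E[h(D_1,\dots,D_{j-1},x,D_{j+1},\dots,D_n)]-p_n,\qquad
g=\sum_{j=1}^n g_j,\qquad \zeta=E[g(D_1)^2].
\]
As in \cite{prakash2024}, the normal limit concerns the first $m=m_S$ of the $S$ subsamples. Put
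\[
T=\frac1{\sqrt m}\sum_{s=1}^m\frac{W_{n,s}-E[W_{n,s}]}{\sqrt{\Var[W_{n,s}]}},
\qquad
\tau^2=1+\frac mN\cdot\frac{\zeta}{p_n(1-p_n)}.
\]

\begin{theorem}\label{thm:main}
Fix $n$ and any causal discovery outcome, and let $S,N\to\infty$.
\begin{enumerate}
\item[(a)] Whatever the relative growth of $S$ and $N$, we have $\hat p_n\overset{p}{\to}p_n$.
\end{enumerate}
Suppose in addition that $m\to\infty$ and $0<p_n<1$.
\begin{enumerate}
\item[(b)] If $N>Sn$, or more generally if $m=o(N^2)$ or $\zeta>0$, then
\[
T/\tau\overset{D}{\to}N(0,1).
\]
In that case, $T\overset{D}{\to}N(0,1)$ if and only if $\zeta m/N\to0$.
\item[(c)] If the mean and variance in $T$ are taken conditionally on $D$, no growth condition or correction is needed:
\[
\frac1{\sqrt m}\sum_{s=1}^m\frac{W_{n,s}-V}{\sqrt{V(1-V)}}\overset{D}{\to}N(0,1).
\]
Here the statistic is set to $0$ when $V\in\{0,1\}$.
\end{enumerate}
\end{theorem}

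\begin{proofsketch}
Realize $W_{n,s}$ as $\mathbf 1\{U_s\le V\}$, with uniform variables $U_s$ independent of the data, and let $B_s=\mathbf 1\{U_s\le p_n\}$. Two second-moment bounds give
\[
\frac1m\sum_{s=1}^m W_{n,s}=\frac1m\sum_{s=1}^m B_s+\frac1N\sum_{i=1}^N g(D_i)+\text{a negligible error}.
\]
The two averages on the right are independent of each other, and each has i.i.d.\ terms with a fixed law. The ordinary CLT therefore applies. Appendix \ref{app:proof} gives every step.
\end{proofsketch}

\begin{remark}\label{rem:ci}
Take $m=S$ in the setting of part (b). The interval $\hat p_n\pm z\sqrt{\hat p_n(1-\hat p_n)/S}$ used in \cite{prakash2024} covers $p_n$ with probability $2\Phi(z/\tau)-1+o(1)$, where $\Phi$ is the standard normal distribution function. Moreover, $\tau^2\le1+nS/N$. Widening the interval by the factor $\sqrt{1+nS/N}$ thus gives at least nominal asymptotic coverage, with no need to estimate $\zeta$. See Appendix \ref{app:sharp}.
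\end{remark}

\subsection{Comparing with the Original Statement}\label{subsec:compare}

Theorem 1 of \cite{prakash2024} assumes that
\begin{equation}\label{eq:cond}
N>Sn\qquad\text{and}\qquad Sn\log\left(1-\frac{(nS)(nS-S)}{N(N-nS)^{n-1}}\right)\to0.
\end{equation}
It also introduces a sequence $k_S<m_S$ with $k_S/m_S\to\gamma\in[0,1)$, which appears in neither conclusion.

Its first conclusion is $\hat p_n\overset{p}{\to}p_n$. Part (a) proves this without (\ref{eq:cond}). The proof in \cite{prakash2024} identifies $p_n$ with $E[W_{n,s}]$. That quantity differs from our $p_n$ by $O(1/N)$, by (\ref{eq:bias}) below, so part (a) holds under either convention.

Its second conclusion has $\Var[W_{n,s}]/S$ under the square root, so as printed it reads $\sqrt S\,T\overset{D}{\to}N(0,1)$. The extra factor is evidently a slip. For $m=S$, the statistic $T$ already equals $(\hat p_n-E[\hat p_n])/\sqrt{\Var[W_{n,1}]/S}$, which underlies the intervals in \cite{prakash2024}. The following proposition shows that the factor must be removed, and that our assumptions $m\to\infty$ and $0<p_n<1$ lose nothing.

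\begin{proposition}\label{prop:sharp}
Let $S\to\infty$ with $m\le S$ and $N>Sn$.
\begin{enumerate}
\item[(i)] If $\sum_{s=1}^m W_{n,s}$ converges to $N(0,1)$ under some deterministic centering and scaling, then $m\to\infty$ and $0<p_n<1$.
\item[(ii)] The statistic $\sqrt S\,T$ never converges to $N(0,1)$.
\end{enumerate}
\end{proposition}

Hence, under (\ref{eq:cond}), Theorem \ref{thm:main}(b) gives a normal limit in every case where one exists. It also gives the intended conclusion $T\overset{D}{\to}N(0,1)$ in every case where that conclusion is true.

Whether (\ref{eq:cond}) forces $\tau\to1$ depends on $n$. For $n\in\{2,3\}$, the inequality $-\log(1-x)\ge x$ shows that the expression in (\ref{eq:cond}) has absolute value at least $(S/N)^3$. So $S/N\to0$ and $\tau\to1$. For $n\ge4$, the choice $N=2nS$ makes the expression $O(S^{3-n})$. Then (\ref{eq:cond}) holds, but for $m=S$ and $\zeta>0$ the factor $\tau$ is a constant greater than $1$.

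\section{Example}\label{sec:example}

Consider the linear non-Gaussian model $Y=X+\epsilon$, where $X$ is a fair random sign and $\epsilon$ is independent of $X$ and uniform on $(-1,1)$. Here $P(|Y|>|X|)=1/2$. Let $n=5$, and let the method return $X\to Y$ when at least three of the five observations satisfy $|Y|>|X|$. Then $p_5=1/2$.

Given one observation, the probability of returning $X\to Y$ is $11/16$ if that observation satisfies the inequality, and $5/16$ if it does not. Thus $g_j=\pm3/16$, $g=\pm15/16$ and $\zeta=225/256$. With $N=10S$, $m_S=S$ and $k_S=1$, all hypotheses of \cite[Theorem 1]{prakash2024} hold. Yet Theorem \ref{thm:main}(b) gives
\[
T\overset{D}{\to}N(0,\tau^2),\qquad \tau^2=1+\frac1{10}\cdot\frac{225/256}{1/4}=\frac{173}{128}.
\]
Removing the factor $\sqrt S$ is therefore not enough to repair the original statement. In this example the nominal $95\%$ interval has limiting coverage of about $91\%$.

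\section{Discussion}\label{sec:discussion}

An estimated detection rate has two sources of error. The choice of subsamples contributes variance $p_n(1-p_n)/S$, and the dataset contributes $\zeta/N$. Our coupling represents them as two exactly independent sample means, which is why the classical CLT suffices.

In later work, Prakash, Xia and Erosheva \cite[Theorem 1]{prakash2026} obtain a binomial normal limit for bootstrap outcome rates by conditioning on a fixed dataset and letting $S\to\infty$. That argument is immediate, but its limit law accounts for the first source of error only. It is centered at the analogue of $V$ and does not give the unconditional limit as $S,N\to\infty$. Theorem \ref{thm:main}(c) is its counterpart for growing $N$.

Like the original theorem, ours concerns a fixed subsample size and a binary outcome. The results of \cite{peng,zhou} allow unbounded kernels and growing $n$, and we do not claim to simplify their proofs in that generality. In particular, Theorem \ref{thm:main} says nothing about the part of a CDDR plot where $n$ is comparable to $N$.

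\begin{thebibliography}{99}

\bibitem{bickel}
P.~J. Bickel and D.~A. Freedman.
Some asymptotic theory for the bootstrap.
{\em Annals of Statistics}, 9(6):1196--1217, 1981.

\bibitem{blom}
G.~Blom.
Some properties of incomplete $U$-statistics.
{\em Biometrika}, 63(3):573--580, 1976.

\bibitem{chen}
X.~Chen and K.~Kato.
Randomized incomplete $U$-statistics in high dimensions.
{\em Annals of Statistics}, 47(6):3127--3156, 2019.

\bibitem{hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
{\em Annals of Mathematical Statistics}, 19(3):293--325, 1948.

\bibitem{janson}
S.~Janson.
The asymptotic distributions of incomplete $U$-statistics.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 66(4):495--505, 1984.

\bibitem{kella}
O.~Kella and A.~L\"opker.
On binomial thinning and mixing.
{\em arXiv:2202.10296}, 2022.

\bibitem{leung}
D.~Leung.
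A Berry--Esseen theorem for incomplete U-statistics with Bernoulli sampling.
{\em arXiv:2406.05394}, 2024.

\bibitem{mentch}
L.~Mentch and G.~Hooker.
Quantifying uncertainty in random forests via confidence intervals and hypothesis tests.
{\em Journal of Machine Learning Research}, 17, 2016.

\bibitem{peng}
W.~Peng, T.~Coleman, and L.~Mentch.
Asymptotic distributions and rates of convergence for random forests via generalized U-statistics.
{\em arXiv:1905.10651}, 2019.

\bibitem{prakash2024}
S.~Prakash, F.~Xia, and E.~Erosheva.
A diagnostic tool for functional causal discovery.
{\em arXiv:2406.07787}, 2024.

\bibitem{prakash2026}
S.~Prakash, F.~Xia, and E.~A. Erosheva.
Statistical inference for bivariate functional causal discovery.
{\em arXiv:2609.16562}, 2026.

\bibitem{serfling}
R.~J. Serfling.
{\em Approximation Theorems of Mathematical Statistics}.
Wiley, 1980.

\bibitem{soloveychik}
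I.~Soloveychik.
Central limit theorem for symmetric exchangeable random variables.
{\em arXiv:2006.10819}, 2020.

\bibitem{vonmises}
R.~von Mises.
On the asymptotic distribution of differentiable statistical functions.
{\em Annals of Mathematical Statistics}, 18(3):309--348, 1947.

\bibitem{zhou}
Z.~Zhou, L.~Mentch, and G.~Hooker.
$V$-statistics and variance estimation.
{\em Journal of Machine Learning Research}, 22:1--48, 2021. arXiv:1912.01089.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Write $p=p_n$, $W_s=W_{n,s}$, $\bar W=m^{-1}\sum_{s\le m}W_s$ and $\bar g=N^{-1}\sum_{i\le N}g(D_i)$. Each $g_j(D_1)$ has mean zero, so $\bar g$ has mean $0$ and variance $\zeta/N$. Constants in $O(\cdot)$ do not depend on $N$, $S$ or $m$.

\subsection{Preliminary Result and Proof}

\begin{lemma}\label{lem:linear}
The remainder $A=V-p-\bar g$ satisfies $E[A^2]=O(N^{-2})$.
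\end{lemma}

\begin{proof}
Let $r(x_1,\dots,x_n)=h(x_1,\dots,x_n)-p-\sum_j g_j(x_j)$. Then $|r|\le n+1$. By the definition of the $g_j$, integrating out any $n-1$ arguments of $r$ gives zero. Since $A=N^{-n}\sum_I r(D_I)$, we have
\[
E[A^2]=N^{-2n}\sum_{I,J}E[r(D_I)\,r(D_J)].
\]
Suppose the $2n$ entries of $(I,J)$ take at least $2n-1$ distinct values. Then one of the two tuples, say $I$, has distinct entries, at most one of which occurs in $J$. Hence $E[r(D_I)\mid D_J]=0$ and the term vanishes. Every other pair $(I,J)$ uses at most $2n-2$ values. There are at most $(2n)^{2n}N^{2n-2}$ such pairs, and each term is at most $(n+1)^2$.
\end{proof}

In particular,
\begin{equation}\label{eq:bias}
E[W_s]-p=E[V]-p=E[A]=O(N^{-1}),\qquad E|V-p|\le E|\bar g|+E|A|=O(N^{-1/2}).
\end{equation}

\subsection{Main Argument}

Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of $D$. Given $D$, the variables $\mathbf 1\{U_s\le V\}$ are i.i.d.\ Bernoulli$(V)$. We may therefore take $W_s=\mathbf 1\{U_s\le V\}$ without changing the joint law of $D$ and the $W_s$. Let $B_s=\mathbf 1\{U_s\le p\}$ and $\bar B=m^{-1}\sum_{s\le m}B_s$. The $B_s$ are i.i.d.\ Bernoulli$(p)$ and independent of $D$.

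Given $D$, the differences $W_s-B_s$ are i.i.d.\ with mean $V-p$ and second moment $|V-p|$. Their centered average $Q=\bar W-\bar B-(V-p)$ thus satisfies $E[Q^2\mid D]\le|V-p|/m$. Together with (\ref{eq:bias}), this gives
\begin{equation}\label{eq:key}
\bar W-p=(\bar B-p)+\bar g+A+Q,\qquad m\,E[Q^2]=O(N^{-1/2}).
\end{equation}

\begin{enumerate}
\item \textbf{Proof of consistency (a).}
Take $m=S$, so that $\bar W=\hat p_n$. Each of the four terms on the right of the identity in (\ref{eq:key}) has mean square $O(1/S+1/N)$. Hence $\hat p_n\to p$ in $L^2$, and so in probability.

\item \textbf{Proof of the CLT (b).}
Let
\[
\sigma^2=\frac{p(1-p)}m+\frac\zeta N=\frac{\tau^2p(1-p)}m.
\]
We have $m\sigma^2\ge p(1-p)$, and the hypothesis gives $N^2\sigma^2\to\infty$. So $Q/\sigma$, $A/\sigma$ and $E[A]/\sigma$ all tend to zero in $L^2$. By (\ref{eq:bias}) and (\ref{eq:key}),
\[
\frac{\bar W-E[W_1]}{\sigma}
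=a\,\frac{\bar B-p}{\sqrt{p(1-p)/m}}+\sqrt{1-a^2}\,\frac{\bar g}{\sqrt{\zeta/N}}+o_p(1),
\qquad a=1/\tau\in(0,1].
\]
If $\zeta=0$, then $a=1$ and the second term is absent. The two standardized means are independent, and each tends to $N(0,1)$ by the i.i.d.\ CLT. Every subsequence has a further subsequence along which $a$ converges, and along it the right side tends to $N(0,1)$. Hence the whole sequence does. The left side equals $(T/\tau)\sqrt{\Var[W_1]/(p(1-p))}$, and $\Var[W_1]\to p(1-p)$ by (\ref{eq:bias}). This proves $T/\tau\overset{D}{\to}N(0,1)$.

If $\zeta m/N\to0$, then $\tau\to1$ and $T$ has the same limit. Otherwise $\tau\ge c>1$ along a subsequence. Along it, $\limsup P(|T|\le1)\le2\Phi(1/c)-1<2\Phi(1)-1$, so $T$ does not tend to $N(0,1)$.

\item \textbf{Proof of the CLT with conditional moments (c).}
By the definition of $Q$ and the bound in (\ref{eq:key}),
\[
\sqrt m\,(\bar W-V)=\sqrt m\,(\bar B-p)+\sqrt m\,Q\overset{D}{\to}N(0,p(1-p)).
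\]
Since $V\overset{p}{\to}p$ by (\ref{eq:bias}), Slutsky's lemma finishes the proof. \qed
\end{enumerate}

\section{Proofs of Proposition \ref{prop:sharp} and Remark \ref{rem:ci}}\label{app:sharp}

Nothing in this section is needed for Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Let $K=\sum_{s\le m}W_s$. Convergence of distribution functions to the continuous limit $\Phi$ is uniform, so $\max_kP(K=k)\to0$. Since $K$ takes at most $m+1$ values, this forces $m\to\infty$. If $p=0$, then (\ref{eq:bias}) gives $E[K]=O(m/N)=O(1)$. By Markov's inequality, $K$ then lies in a fixed finite set with probability at least $1/2$, a contradiction. If $p=1$, the same argument applies to $m-K$.

(ii) Suppose $\sqrt S\,T\overset{D}{\to}N(0,1)$. Then $T\overset{p}{\to}0$. By (i), Theorem \ref{thm:main}(b) applies and gives $T/\tau\overset{D}{\to}N(0,1)$. These two limits are incompatible because $\tau\ge1$.
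\end{proof}

\begin{proof}[Proof of Remark \ref{rem:ci}]
Since $E[A]/\sigma\to0$, the proof of part (b) also gives $(\hat p_n-p)/\sigma\overset{D}{\to}N(0,1)$. By part (a), $\hat p_n(1-\hat p_n)\overset{p}{\to}p(1-p)$, and the coverage formula follows.

For the bound on $\tau$, note that $g_1(D_1),\dots,g_n(D_n)$ and $r(D_1,\dots,D_n)$ are pairwise orthogonal and sum to $h(D_1,\dots,D_n)-p$. The Cauchy--Schwarz inequality and $h^2\le h$ then give Hoeffding's bound \cite{hoeffding} in the form
\[
\zeta\le n\sum_{j=1}^nE[g_j(D_j)^2]\le n\Var[h(D_1,\dots,D_n)]\le n\,p(1-p).
\]
Hence $\tau^2\le1+nm/N$.
\end{proof}

\end{document}
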